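# Optimal Policies for Risk-Aware Multi-Armed Bandits: Thresholds for Two Arms, PSPACE-Completeness for Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a classical multi-armed bandit (MAB), an agent who knows the reward distributions simply repeats the best arm. Under the mean-variance (MV) metric this can be suboptimal. The true optimal policy, against which regret is defined, is routinely called intractable. In this paper, we determine its complexity. With two arms, the optimal policy is a threshold rule in the cumulative reward for all distributions of finite variance, and computing it is equivalent to #P. With three arms, the problem is PSPACE-complete, although the arms are known, independent and memoryless. The hardness extends to a broad class of smooth criteria. In particular, maximizing a smooth increasing utility of the total reward is PSPACE-hard unless the utility is affine or exponential. As a by-product, Bayes-optimal play in a risk-neutral three-armed bandit is PSPACE-hard even when only one bit is unknown.**

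***Index Terms*—Multi-armed bandit, risk-aware bandit, mean-variance, optimal policy, computational complexity**

## I. INTRODUCTION

The multi-armed bandit (MAB) is the basic model of repeated choice among uncertain alternatives. A learning algorithm is judged by its regret against an agent who knows all reward distributions. When the goal is the expected total reward, that agent's task is trivial. In clinical trials or investment, however, the variability of the outcomes also matters. The value of a reward then depends on the rewards already received, so even a fully informed agent faces a sequential decision problem.

A standard risk-aware objective is the mean-variance (MV) [1] of the observed rewards, introduced for MABs in [2]. In [3], an example shows that repeating the arm with the best MV can be suboptimal, and the resulting loss is bounded. In [4], confidence bounds based on the distribution of the sample variance are proposed. Both [3] and [4] define regret against the optimal policy, describe that policy as intractable, and analyze a single-arm proxy instead. The same step is taken in [5] for general criteria. To our knowledge, the intractability has never been proved, and the form of the optimal policy was unknown even for two arms.

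Existing hardness results concern richer models. In [6], MV optimization of the total reward in a Markov decision process (MDP) is shown to be NP-hard. That paper asks whether hardness persists in structured MDPs and whether an index policy can exist. PSPACE-hardness is known for budget probabilities in acyclic MDPs [7], partially observed MDPs [8], restless bandits [9], and stochastic packing [10]. Stochastic inventory control is #P-hard [11]. These reductions use many states, many single-use items, or time-varying data, none of which is available with three i.i.d. arms. In [12], affine and exponential utilities are shown to be the only objectives that Bellman recursion on return distributions optimizes exactly. This limits one method but does not bound the complexity of the problem.

In this paper, we show that the problem changes sharply between two and three arms. For two arms, the optimal policy is a threshold rule (Theorem 1), and computing it is equivalent to #P (Theorem 2). For three arms, the problem is PSPACE-complete at every risk tolerance (Theorem 3). We then extend the hardness to other criteria (Theorem 4). This answers the questions of [6] for the weighted MV objective and gives a complexity dichotomy for smooth utilities. Finally, the same construction applies to risk-neutral Bayesian bandits with a two-point prior (Theorem 5). These results concern exact or high-precision optimization: for bounded rewards, MV accuracy $\varepsilon$ is attainable in time polynomial in $1/\varepsilon$ (Lemma 2).

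## II. PROBLEM FORMULATION

Consider $K$ arms and a horizon $T\ge2$. Each play of arm $i$ yields an independent copy of $X_i$, whose distribution is known and has mean $\mu_i$ and variance $\sigma_i^2<\infty$. A policy $\pi$ chooses arm $\pi(t)$ from the past observations and receives $r_t$. Randomization does not help for any criterion in this paper, so policies are deterministic. With $S_t=r_1+\dots+r_t$ and risk tolerance $\rho\ge0$, the cumulative MV is

$$\eta_\pi(T)=\mathbb E\Big[\sum_{t=1}^T(r_t-S_T/T)^2-\rho S_T\Big].\tag{1}$$

An optimal policy $\pi^*$ minimizes (1), and the regret of $\pi$ is $\eta_\pi(T)-\eta_{\pi^*}(T)$.

Since $S_T^2=\sum_t(2r_tS_{t-1}+r_t^2)$, we have

$$-\eta_\pi(T)=\mathbb E\sum_{t=1}^Tg_{\pi(t)}(S_{t-1}),\tag{2}$$

$$g_i(s)=\frac{2\mu_i}{T}s+\rho\mu_i-\Big(1-\frac1T\Big)(\sigma_i^2+\mu_i^2).\tag{3}$$

Hence $\eta_{\pi^*}(T)=-W_T(0)$, where $W_0=0$ and, with $h$ rounds left,

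$$Q_h(s,i)=g_i(s)+\mathbb E\,W_{h-1}(s+X_i),\qquad W_h(s)=\max_iQ_h(s,i).\tag{4}$$

We call (4) an *affine problem* when the payments $g_i$ are arbitrary affine functions.

For computational statements, $\rho$ is a fixed rational number. Each $X_i$ is a *lottery*, that is, a finite list of rational values and probabilities written in binary. The horizon is written in unary, so time polynomial in $T$ counts as efficient. We study two tasks.

- FIRST-ARM: output an arm that some optimal policy plays in round 1.
- VALUE: decide whether $\eta_{\pi^*}(T)$ is at most a given rational number.

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## III. PROPOSED ALGORITHMS

### A. Threshold policy for two arms

Let $K=2$ and $D_h(s)=Q_h(s,2)-Q_h(s,1)$. The next identity adapts the interchange argument for Bayesian two-armed bandits [13], [14].

**Lemma 1.** *In an affine problem with $g_i(s)=c\mu_is+\beta_i$, for $h\ge2$,*

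$$D_h(s)=\mathbb E\,D_{h-1}(s+X_2)^+-\mathbb E\,D_{h-1}(s+X_1)^-.\tag{5}$$

*Proof:* We have $W_{h-1}=Q_{h-1}(\cdot,1)+D_{h-1}^+=Q_{h-1}(\cdot,2)+D_{h-1}^-$. Substitute the first expression into $Q_h(s,2)$ and the second into $Q_h(s,1)$. Apart from the terms in (5), both results equal

$$g_1(s)+g_2(s)+c\mu_1\mu_2+\mathbb E\,W_{h-2}(s+X_1+X_2),$$

which cancels in the difference. ∎

**Theorem 1.** *Consider any two arms of finite variance. If $\mu_1=\mu_2$, a single-arm policy is optimal. If $\mu_1<\mu_2$, there are real numbers $\theta_1,\dots,\theta_T$ such that the following policy is optimal: with $h$ rounds left, play arm 2 exactly when the cumulative reward is at least $\theta_h$.*

*Proof:* If the means are equal, $D_1=g_2-g_1$ is constant and (5) gives $D_h=D_1$. Otherwise $D_1$ is affine and strictly increasing. Both $x^+$ and $-x^-$ are nondecreasing. By (5), induction and monotone convergence, each $D_h$ is therefore Lipschitz, nondecreasing, and tends to $\pm\infty$ as $s\to\pm\infty$. Let $\theta_h$ be any zero of $D_h$. ∎

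No stochastic ordering of the arms is needed. In particular, the theorem covers Gaussian arms with unequal variances.

### B. Grid policy for any number of arms

Suppose the rewards lie in $[0,1]$ and the lotteries have $N$ values in total. Round each reward down to a multiple of $\omega=\varepsilon/(2T)$, and let $\tilde S_t$ be the sum of the rounded rewards. The grid policy maximizes (2) with $\tilde S_{t-1}$ in place of $S_{t-1}$, by backward induction. This is the standard rounding method, also used in [6].

**Lemma 2.** *For $0<\varepsilon\le1$, the grid policy has regret at most $\varepsilon$ and is computed in $\mathcal O(NT^3/\varepsilon)$ arithmetic operations.*

*Proof:* For every policy, rounding changes (2) by at most $\sum_t(2/T)(t-1)\omega\le\varepsilon/2$. There are $T$ rounds, each with at most $T/\omega+1$ grid states. ∎

## IV. THEORETICAL ANALYSIS

We reduce from two known problems.

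**Fact 1** (see [15])**.** Given positive integers $a_1,\dots,a_n,b$, counting the subsets of the $a_j$ with sum $b$ is #P-complete.

**Fact 2** ([16])**.** A *subset-sum game* consists of a target $b$ and $k$ pairs of nonnegative integers, each pair owned by the player or the opponent. The pairs are visited in order, and the owner picks one number from each. Deciding whether the player can force the sum to equal $b$ is PSPACE-complete.

Each reduction below takes an instance of length $\ell$ and may introduce a new parameter. In this section, $O(\cdot)$ hides a factor of at most $2^{\mathrm{poly}(\ell)}$ that depends neither on the new parameter nor on the policy. An error $O(\delta)$ can thus be made exponentially small with a $\delta$ of polynomial length. Only a constant number of reductions are composed.

**Lemma 3.** *Consider an affine problem whose slopes are at most $\alpha$ in absolute value. Given $u_i\ge0$ and a large $H$, add to $X_i$ an independent variable equal to $\pm H$ with probability $u_i/(2H^2)$ each and to $0$ otherwise. Keep the payments fixed. Then the means are unchanged, the variances increase by $u_i$, and every $Q_h(s,i)$ changes by at most $\alpha T^2\max_iu_i/H$.*

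*Proof:* The function $W_h$ is $\alpha h$-Lipschitz, and the added variable has mean absolute value $u_i/H$. Sum the errors over the rounds. ∎

### A. Complexity with two arms

**Lemma 4.** *Let $X$ be an integer lottery of mean zero whose i.i.d. partial sums $Z_1,\dots,Z_{T-1}$ are never zero. Then $\sum_{t<T}\Pr\{Z_t>0\}$ can be computed in polynomial time with an oracle for two-armed FIRST-ARM.*

*Proof:* Let $L=3T$, $X_1=LX$ and $X_2=LX+1$. For $\theta\in[0,T]$, consider an affine problem with slopes $2\mu_i/T$ and $D_1(s)=(2/T)(s-\theta)$. Put $d_h=(T/2)D_h$. By (5) and monotonicity,

$$\mathbb E\,d_{h-1}(s+LX)\le d_h(s)\le\mathbb E\,d_{h-1}(s+LX+1).$$

Thus $s-\theta\le d_h(s)\le s-\theta+h-1$. For $1\le t<T$ and $0\le j\le T$, the number $d_h(LZ_t+j)$ therefore has the sign of $Z_t$. Unrolling (5) gives

$$d_T(0)=\mathbb E\,d_1\Big(LZ_{T-1}+\sum_{t<T}\mathbf 1\{Z_t>0\}\Big)=\sum_{t<T}\Pr\{Z_t>0\}-\theta.$$

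By (3), any rational $\theta$ corresponds to a suitable value of $\sigma_2^2-\sigma_1^2$. Lemma 3 realizes that value in an MV instance, with an exponentially small error in $D_T(0)$. The required sum is a multiple of $1/\Lambda$ for a known integer $\Lambda$ of polynomial length. Binary search over odd multiples $\theta$ of $1/(2\Lambda)$ determines it. ∎

**Theorem 2.** *For $K=2$, FIRST-ARM is #P-hard under polynomial-time Turing reductions. Conversely, an optimal policy and its value can be computed in polynomial time with a #P oracle.*

*Proof:* Take an instance of Fact 1 with $n\ge2$ and $\mathcal N$ solutions, and an integer $M>n+b+n\max_ja_j$. Let $U$ be uniform on the $2n$ numbers $M^j$ and $M^j+a_j$, and put $b'=b+\sum_{j=1}^nM^j$. Comparing digits in base $M$ shows that $n$ independent copies of $U$ sum to $b'$ with probability $n!\,\mathcal N/(2n)^n$.

Define $X^{(\pm)}=2n(nU-b')\pm1$. For $t\le n$, the $t$-th partial sum is congruent to $\pm t$ modulo $2n$, so it is nonzero. The difference between the two values of $\Pr\{Z_n>0\}$ is $n!\,\mathcal N/(2n)^n$.

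If one of these lotteries has nonzero mean, mix in a single value of the opposite sign and the same residue modulo $2n$, with the probability that makes the mean zero. If that value has magnitude $H$, then $\Pr\{Z_n>0\}$ changes by $O(1/H)$. Applying Lemma 4 with $T=n+1$ and $T=n$, and rounding, recovers $\mathcal N$.

For the converse, the possible cumulative rewards lie on a lattice with exponentially many points. Suppose lattice thresholds are known for the last $h-1$ rounds. Then $Q_h(s,i)$ is a sum, over reward sequences, of polynomial-time computable rationals with a common denominator. After scaling, it is a difference of two #P functions. Since $D_h$ is monotone, binary search finds the next threshold. ∎

### B. Complexity with three arms

We pass through several control problems with actions $A$, $B$ and, later, $C$. Let $Q(a)$ be the largest expected total payment among policies that start with $a$. A problem *separates* a subset-sum game if it comes with rationals $v$ and $\gamma>0$ such that:

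- $Q(B)\le v-\gamma$, and $Q(C)\le Q(B)-\gamma$ if $C$ is present;
- $Q(A)\ge v+\gamma$ if the player can force the target;
- $Q(A)\le Q(B)-\gamma$ otherwise.

Both the optimal first action and the comparison of the optimal value with $v$ then decide the game. Separation survives a known increasing affine change of the values. It also survives errors of at most $\gamma/4$, with $\gamma$ halved. All constructions below take polynomial time.

A *staged problem* has an integer state $y$, initially $0$. At stage $j=1,\dots,n$, action $a\in\{A,B\}$ pays an affine function $R_{j,a}(y)$ and adds an independent integer lottery $Y_{j,a}$ to the state. Its value functions are convex, so we hide the indicator of the target inside a parabola.

**Lemma 5.** *Every subset-sum game is separated by a staged problem.*

*Proof:* Let $f(y)=y(y+1)$. Choose $N=2^e$ larger than $b+1$ plus the sum of all numbers in the game. The stages are as follows.

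1. In the first stage, $A$ adds $0$. Action $B$ adds $b+1$ and pays $1-2^{-k-1}$.
2. The next $k$ stages play the game. At the player's pairs, the action selects the number to add. At the opponent's pairs, a fair coin selects it.
3. In the next stage, $A$ adds and pays nothing. Action $B$ adds $-N$ and pays $f(y)+1-(y-b)^2$, which is affine.
4. For $i=0,\dots,e-1$, one stage subtracts $2^i$ with probability $1/2$ and pays nothing.
5. In the last stage, $A$ pays $0$ and $B$ pays $2Ny$.

In parts 1 and 2, an action with increment $Y$ also pays $f(y)-\mathbb Ef(y+Y)$, which is affine.

From state $y$, parts 4 and 5 are worth $2\sum_{u=0}^{N-1}(y-u)^+$. This equals $f(y)$ for $0\le y\le N$ and $0$ for $y\le0$. The value on entering part 3 is therefore

$$\max\{f(y),\,f(y)+1-(y-b)^2\}=f(y)+\mathbf 1\{y=b\}.$$

The extra payments in parts 1 and 2 telescope and cancel $f(y)$ in expectation. Thus $Q(B)=1-2^{-k-1}$, and $Q(A)$ is the best probability of reaching $b$ against a random opponent. That probability is $1$ if the player can force the target, and at most $1-2^{-k}$ otherwise. Take $\gamma=2^{-k-2}$ and $v=1-\gamma$. ∎

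Bandit arms cannot change their lotteries with time. We therefore let each action execute a random stage, and keep a small checksum that detects stages drawn out of order.

A *cell problem* has state $(c,y)\in\mathbb Z^3\times\mathbb Z$, initially zero. Each action adds a random vector with a fixed distribution. Only polynomially many *cells* $c$ are reachable, and in each cell the payments are affine in $y$.

**Lemma 6.** *Every staged problem can be converted to a cell problem with the same $Q(A)$ and $Q(B)$.*

*Proof:* Use $m=3n$ rounds. For $1\le i\le m$, define the tags

$$\tau_A(i)=\tau_B(i)=i\quad(3\nmid i),\qquad \tau_A(i)=mi,\quad\tau_B(i)=0\quad(3\mid i).$$

Action $a$ draws $i$ uniformly from $\{1,\dots,m\}$ and adds $(1,\mathbf 1\{a=B\},\tau_a(i))$ to the cell $c=(t,n_B,\Sigma)$. If $i=3j-2$, it also adds a copy of $Y_{j,a}$ to $y$.

The *protocol* allows either action in round $3j-2$, the other action in round $3j-1$, and only $A$ in round $3j$. A cell is *live* if it can be reached by following the protocol while each round $t$ draws $i=t$. In a live cell, $\Sigma=\sum_{i\le t}\tau_A(i)$ and

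$$n_B\in\{j-1,j\}\ \text{ if }t=3j-2,\qquad n_B=j\ \text{ if }t\in\{3j-1,3j\}.$$

A live cell thus determines which actions are allowed next. A cell is *dead* if it is not live and some action, repeated until the end, can never lead to a live cell. Fix one such *exit action* for each dead cell. An exit action leads only to dead cells.

We claim that if an allowed action is taken from a live cell in round $t$ and draws $i\ne t$, the new cell is dead. It is not live, because its tag sum is wrong. Let $j=\lceil t/3\rceil$. There are two cases.

- If $n_B=j-1$, then $t=3j-2$. Repeat $A$. All later live cells have $n_B\ge j$, so none is reached.
- If $n_B=j$, repeat $B$. After $l\ge1$ steps, $n_B=j+l$ exceeds the live maximum $\lceil(t+l)/3\rceil$, unless $t=3j$ and $l=1$. In that case, being live would require $\tau_A(i)+\tau_B(i')=\tau_A(t)+t+1$ for some $i'$. This is impossible, because $|\tau_A(i)-\tau_A(t)|\ge2m$ and $|\tau_B(i')-t-1|\le m$.

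This proves the claim. Live and dead cells are found by searching the polynomial-size graph of cells.

At the live cell with $t=3j-3$, let action $a$ pay $m^tR_{j,a}(y)$. A disallowed action at a live cell, or a non-exit action at a dead cell, pays $-P$. All other payments are zero. Choose $P$ greater than twice a bound on the absolute total of the non-penalty payments.

Every cell has an unpenalized action, so a penalized action is never optimal. Hence dead cells have value zero. Let $V_j$ be the staged value function at stage $j$, with $V_{n+1}=0$. Three rounds remain live with probability $m^{-3}$. By backward induction, action $a$ at the live cell with $t=3j-3$ is worth

$$m^t\big[R_{j,a}(y)+\mathbb EV_{j+1}(y+Y_{j,a})\big].$$

Taking $t=0$ finishes the proof. ∎

A *convex problem* has a scalar state $z$, initially $0$. Action $a\in\{A,B\}$ adds a fixed lottery $X_a\le0$ and pays

$$F_a(z)=\sum_jc_{a,j}(z+u_{a,j})^+,\qquad c_{a,j}>0.\tag{6}$$

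The next lemma makes the payments convex by adding a steep potential, as in reward shaping [17].

**Lemma 7.** *The cell problem of Lemma 6 can be converted to a convex problem in which $Q(A)$ and $Q(B)$ are increased by the same known positive constant.*

*Proof:* Number the cells by $\nu=t+(m+1)n_B+(m+1)^2\Sigma$. This numbering is additive and injective. It increases in every round and is at most some $\bar\nu=\mathrm{poly}(m)$. Let the integer $\bar y\ge1$ bound $|y|$ on all reachable states, and put $z=y-4\bar y\nu$. Then $z$ determines $(\nu,y)$, and its increments are fixed negative lotteries.

For a large integer $G$, let $\Phi(\nu,y)=G^{\bar\nu-\nu+1}(y+2\bar y)$ in cells with $t<m$, and $\Phi=0$ in cells with $t=m$. Add to each payment the current value of $\Phi$ minus its expected next value. This raises the expected total of every policy by $\Phi(0,0)>0$.

Since $\nu$ increases, the new payment of action $a$ in a reachable cell $\nu$ with $t<m$ has the form

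$$\ell_{\nu,a}(z)=G^{\bar\nu-\nu+1}\big[z+4\bar y\nu+2\bar y+e_{\nu,a}(z)\big],$$

where $e_{\nu,a}$ is affine with coefficients $O(1/G)$. For large $G$, all these lines have positive slope. Moreover, at a reachable point $z$ of cell $\nu$:

- $\ell_{\nu,a}(z)\ge G^{\bar\nu-\nu+1}/2$;
- $\ell_{\nu',a}(z)<0$ for $\nu'<\nu$, because its bracket is at most $-\bar y+1/2$;
- $|\ell_{\nu',a}(z)|\le G^{\bar\nu-\nu}\,O(1)$ for $\nu'>\nu$.

So $F_a=\max\{0,\max_\nu\ell_{\nu,a}\}$ agrees with the new payment wherever a payment is made. It is convex, piecewise linear with polynomially many pieces, and zero near $-\infty$. It therefore has the form (6). All numbers have polynomial length, since $\log G$ and $\bar\nu$ are polynomial. ∎

A *core problem* has three lotteries $X_A,X_B,X_C$. If $Z_t$ denotes the sum of the first $t$ outcomes, the objective is

$$J(\pi)=\mathbb E\sum_{t=1}^T\mathbf 1\{\pi(t)=C\}\,Z_{t-1}.\tag{7}$$

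This is the affine problem with $g_A=g_B=0$ and $g_C(z)=z$. Rare jumps, followed by action $C$, will reproduce the payments (6).

**Lemma 8.** *Every subset-sum game is separated by a core problem.*

*Proof:* Start from the convex problem given by Lemmas 5–7. Let $V_h\ge0$ now denote its value with $h$ rounds left, and set $T=m+1$. For a small $q>0$, let action $a\in\{A,B\}$ add $u_{a,j}$ with probability $qc_{a,j}$ for each $j$, and add $X_a$ otherwise. Let $C$ add $-U$, where $U=T\max\{1,\max_{a,j}u_{a,j}\}$.

When $q=0$, all increments are nonpositive, and $W_h(z)=z^+$ for $z\le U$ and $h\ge1$. When $q>0$, a jump occurs with probability $O(q)$. Hence $W_h(z)=z^++O(q)$ for such $h$ and $z$, provided $|z|=O(1)$.

Let $z\le0$ be reachable in the convex problem with $h\ge1$ rounds left. After action $C$ the state can never become positive, so $Q_{h+1}(z,C)=z\le0$. For $a\in\{A,B\}$, the preceding estimate gives

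$$Q_{h+1}(z,a)=qF_a(z)+\mathbb E\,W_h(z+X_a)+O(q^2).$$

Starting from $W_1(z)=0$ for $z\le0$, induction yields $W_{h+1}(z)=qV_h(z)+O(q^2)$. Thus $Q(C)=0$, while $Q(A)/q$ and $Q(B)/q$ are within $O(q)$ of their values in the convex problem. There $Q(B)\ge1/2$, so a small $q$ gives separation. ∎

**Lemma 9.** *In Lemma 8, the lotteries can be taken to have mean zero. Given also any rational $d$ of polynomial length, which may depend on $T$, their variances can be taken to be $v_a=v_0+d\,\mathbf 1\{a=C\}$ for some rational $v_0$.*

*Proof:* Let $M$ bound the absolute values of the three lotteries. Add to $X_a$ an independent variable equal to $H$ with probability $M/H$, to $-H$ with probability $(M+\mathbb EX_a)/H$, and to $0$ otherwise. The new lotteries have mean zero and mean absolute value at most $4M$. Comparing with a state that never moves, the new value functions satisfy

$$|W'_h(z)-hz^+|\le4Mh^2\quad\text{for all }z.$$

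Let $|z|\le(T-h)M$. By this bound, the upward jump contributes $M(h-1)+O(1/H)$ to $Q'_h(z,a)$, and the downward jump contributes $O(1/H)$. Induction on $h$ gives

$$Q'_h(z,a)=Q_h(z,a)+M\binom h2+O(1/H).$$

The shift is the same for all actions, so separation survives for large $H$. Finally, choose $v_0$ so that all prescribed variances exceed the current ones, and apply Lemma 3. ∎

**Theorem 3.** *For every rational $\rho\ge0$ and every $K\ge3$, VALUE is PSPACE-complete. FIRST-ARM is PSPACE-hard and solvable in polynomial space. Hardness holds even when all rewards lie in $[0,1]$.*

*Proof:* Depth-first evaluation of (4) has depth $T$ and uses rationals of polynomial length. Both tasks are therefore solvable in polynomial space.

For hardness, take the core problem of Lemma 9 with $d=\rho T/(T-1)$. Let arm $a$ yield $\delta X_a+\delta^2\mathbf 1\{a=C\}$. Given the arm, the reward and the outcome of $X_a$ determine each other, so the two problems have the same policies. The choice of $d$ cancels the term $\rho\mu_a$ in (3), leaving

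$$g_a(s)=\frac{2\delta^2}{T}\mathbf 1\{a=C\}\,s-\Big(1-\frac1T\Big)\delta^2v_0+O(\delta^4).$$

Since $S_t=\delta Z_t+O(\delta^2)$, equation (2) gives, for every policy,

$$-\eta_\pi(T)=-(T-1)\delta^2v_0+\frac{2\delta^3}{T}J(\pi)+O(\delta^4).\tag{8}$$

For small $\delta$ the bandit separates the game, and Fact 2 applies. Adding $1/2$ to all rewards places them in $[0,1]$ and changes (1) by a constant. For $K>3$, duplicate arm $C$. ∎

Consequently, the dependence on $1/\varepsilon$ in Lemma 2 cannot be improved to a polynomial in $\log(1/\varepsilon)$ unless P = PSPACE.

*Remark:* The threshold structure also fails unconditionally. Give the pairs $\{0,2^i\}$, $0\le i<k$, first to the opponent and then to the player, with target $2^k-1$. The player's first correct choice is determined by the parity of $y\in\{0,\dots,2^k-1\}$. The estimates above hold at these intermediate states as well as at the initial one. So in one round of a three-armed instance of size $\mathrm{poly}(k)$, the maximizing arm in (4) alternates across $2^k$ increasing values of $s$.

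### C. Complexity under other criteria

Suppose the agent maximizes $\mathbb E\,\Psi(r_1,\dots,r_T)$, where $\Psi$ is a symmetric function for each $T$. Fix a point $\mathbf x=(x,\dots,x)$, where $x$ is rational and computable in time $\mathrm{poly}(T)$. Subscripts on $\Psi$ denote partial derivatives at $\mathbf x$. We call the criterion *regular* at $\mathbf x$ if:

- within distance $2^{-\mathrm{poly}(T)}$ of $\mathbf x$, it is $C^4$ with derivatives up to order four bounded by $2^{\mathrm{poly}(T)}$;
- its derivatives of orders one to three at $\mathbf x$ are computable to $p$ bits in time $\mathrm{poly}(T,p)$.

Define

$$\kappa=\Psi_{112}-\Psi_{11}\Psi_{12}/\Psi_1.\tag{9}$$

The ratio $-\kappa/\Psi_1$ is the derivative, with respect to $r_2$, of the absolute risk aversion $-\partial_1^2\Psi/\partial_1\Psi$. Thus $\kappa\ne0$ says that the risk aversion in one round depends on the reward of another.

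**Theorem 4.** *Suppose the criterion is regular at $\mathbf x$ and $|\Psi_1|,|\kappa|\ge2^{-\mathrm{poly}(T)}$ for all large $T$. Then FIRST-ARM with three known arms is PSPACE-hard.*

*Proof:* Pad the game with pairs $\{0,0\}$ so that $T$ is large, and apply Lemma 9 with $d=\operatorname{sign}\kappa$. Let arm $a$ yield $x+\delta X_a+\delta^2m_a+\delta^3n_a$, where

$$m_a=-\frac{\Psi_{11}v_a}{2\Psi_1},\qquad n_a=-\frac{\Psi_{111}\mathbb EX_a^3}{6\Psi_1}.$$

Write $e_t=r_t-x$, and let $\xi_t$ be the lottery outcome in round $t$. Taylor's theorem gives

$$\begin{aligned}\Psi(r)-\Psi(\mathbf x)={}&\sum_t\Big(\Psi_1e_t+\tfrac12\Psi_{11}e_t^2+\tfrac16\Psi_{111}e_t^3\Big)\\&+\sum_{s<t}\Big(\Psi_{12}e_se_t+\tfrac12\Psi_{112}(e_se_t^2+e_s^2e_t)\Big)\\&+\Psi_{123}\sum_{s<t<u}e_se_te_u+O(\delta^4).\end{aligned}$$

Given the past and $\pi(t)=a$, the first three moments of $e_t$ are $\delta^2m_a+\delta^3n_a$, $\delta^2v_a+O(\delta^4)$, and $\delta^3\mathbb EX_a^3+O(\delta^4)$. By the choice of $m_a$ and $n_a$, the first sum has expectation $O(\delta^4)$. Conditioning on the past of the latest round shows that the same holds for $e_s^2e_t$ and $e_se_te_u$. The remaining terms contribute

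$$\delta^3\,\mathbb E\sum_{s<t}\xi_s\Big(\Psi_{12}m_{\pi(t)}+\tfrac12\Psi_{112}v_{\pi(t)}\Big)=\frac{\kappa\delta^3}{2}\,\mathbb E\sum_tv_{\pi(t)}Z_{t-1},$$

up to $O(\delta^4)$. Since $\mathbb EZ_{t-1}=0$ and $v_a=v_0+d\,\mathbf 1\{a=C\}$,

$$\mathbb E\,\Psi(r)=\Psi(\mathbf x)+\tfrac12|\kappa|\delta^3J(\pi)+O(\delta^4).\tag{10}$$

Rounding $m_a$ and $n_a$ to rationals within $\delta^2$ preserves (10). For small $\delta$, the optimal first arm decides the game. ∎

**Corollary 1.** *Let $u$ be $C^4$ on an open interval, with $u'>0$. Suppose $u',u'',u'''$ are polynomial-time computable at each rational point. Consider maximizing $\mathbb E\,u(S_T)$ over instances whose total reward lies in that interval. If $u$ is affine or has the form $c_0+c_1e^{\lambda s}$, a single-arm policy is always optimal. For every other $u$, FIRST-ARM with three arms is PSPACE-hard.*

*Proof:* In the first case, backward induction shows that it is optimal to repeat an arm maximizing $\mu_i$, respectively $c_1\mathbb Ee^{\lambda X_i}$. Otherwise $u''/u'$ is not constant, so its derivative is nonzero at some rational $s_0$. At $x=s_0/T$ we have $\Psi_1=u'(s_0)$ and $\kappa=u'(s_0)\,(u''/u')'(s_0)\ne0$. ∎

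This covers logarithmic and power utilities.

**Corollary 2.** *FIRST-ARM with three arms is PSPACE-hard for minimizing $\operatorname{Var}(S_T)-\rho\,\mathbb ES_T$ with $\rho>0$. It is also PSPACE-hard for maximizing the expected regularized Sharpe ratio $\hat\mu/\sqrt{1+\hat\sigma^2}$, where $\hat\mu=S_T/T$ and $\hat\sigma^2=T^{-1}\sum_t(r_t-\hat\mu)^2$.*

*Proof:* For the first criterion, take $\Psi=\rho S_T-S_T^2$ and $x=0$, so that $\Psi_1=\rho$ and $\kappa=-4/\rho$. The negative of the objective is $\mathbb E\Psi+(\mathbb ES_T)^2$. In the construction, $\mathbb ES_T=O(\delta^2)$, so (10) is unaffected. For the Sharpe ratio at $x=0$, we have $\Psi_1=1/T$ and $\kappa=-(T-3)/T^3$. ∎

Hardness for the total-reward MV thus persists in an MDP with one state and three actions. In particular, no polynomial-time computable index rule is optimal for it unless P = PSPACE.

The core problem also embeds in the classical exploration-exploitation problem.

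**Theorem 5.** *Consider a three-armed bandit that equals one of two given instances, each with prior probability $1/2$. Finding the first arm of a policy that maximizes the expected total reward is PSPACE-hard.*

*Proof:* Apply Lemma 9 with $d=1$. In instance $\vartheta\in\{-1,1\}$, let arm $a$ yield $x$ with probability $\Pr\{X_a=x\}(1+\vartheta\delta x)$. For small $\delta$ this is a distribution, since $\mathbb EX_a=0$, and its mean is $\vartheta\delta v_a$. Changing measure to the core problem, the expected total reward is

$$\frac\delta2\,\mathbb E\sum_tv_{\pi(t)}\Big[\prod_{s<t}(1+\delta\xi_s)-\prod_{s<t}(1-\delta\xi_s)\Big]=\delta^2J(\pi)+O(\delta^4).$$

For small $\delta$, the optimal first arm decides the game. ∎

This bandit is a partially observed MDP. The PSPACE-hardness of such models [8] therefore holds already with three actions and two hidden states that never change.

## V. NUMERICAL RESULTS

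We illustrate Theorem 1 with an exact calculation. Let $T=3$ and $\rho=0$. Arm 1 is uniform on $\{-2,2\}$ and arm 2 is uniform on $\{-1,3\}$. Either single-arm policy has cumulative MV equal to $8$.

Here $D_1(s)=\frac23(s-1)$. Recursion (5) gives $D_2(s)=\frac13(2s-1)$ on $[-1,2]$, and $D_3(0)=0$. Hence $\theta_1=1$, $\theta_2=1/2$, and either arm is optimal in round 1.

Suppose arm 1 is played first. After the reward $-2$, the threshold policy keeps arm 1, and its conditional cost is $8$. After the reward $2$, it plays arm 2 twice. The four equally likely costs are then $6$, $26/3$, $26/3$ and $2/3$, with mean $6$. Therefore $\eta_{\pi^*}(3)=7$, and the single-arm proxy has regret $1$.

## VI. CONCLUSION

We determined the complexity of the optimal policy that defines regret in MV bandits. With two arms it is a threshold rule whose computation is equivalent to #P. With three arms it can need exponentially many thresholds, and the problem is PSPACE-complete. The hardness extends to every smooth increasing utility other than the affine and exponential ones, under a mild computability assumption, and to Bayesian bandits with one unknown bit. The reductions use lotteries with many values and exponentially small differences. The complexity for Gaussian arms, and for nonsmooth criteria such as the empirical conditional value at risk, is not settled here.
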